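\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\barXk}{\bar{X}^{(k)}}
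\newcommand{\Xinit}{X_{\mathrm{init}}}
\newcommand{\zz}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Convergence Proof for Double Tracking under Decentralized Generalized Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Xiao and Liu introduced the double tracking algorithm CDADT for problems in which the objective function and a generalized orthogonality constraint are both spread over a network. Their main theorem gives global convergence with iteration complexity $\cO(\epsilon^{-2})$. We give a short, self-contained proof of this theorem, consisting of two lemmas and one induction. The average iterate performs gradient descent on a penalty function, with errors whose $\ell^2$ norm is at most one third of that of the gradients, plus an initial term. This estimate gives the rates and also keeps the iterates near the feasible set, so no merit function or separate feasibility recursion is needed. The proof allows a penalty parameter $\beta$ independent of the network and a stepsize of order $\beta^{-1}$ instead of $\beta^{-3}$. It also covers arbitrary initial tracking errors, which the original proof needs to be small.
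\end{abstract}

\section{Introduction}

When the samples of a dataset are held at different sites, a normalization constraint built from those samples is known to none of the sites. For a network of $d$ agents, this leads to the problem
\begin{equation}\label{opt:main}
	\min_{X\in\Rnp}\ f(X):=\sum_{i=1}^d f_i(X)
	\qquad\text{s.\,t.}\qquad \sum_{i=1}^d X\zz M_iX=I_p,
\end{equation}
where $p\le n$ and only agent $i$ has access to $f_i$ and $M_i\in\bR^{n\times n}$. We work under the hypotheses of Wang, Xiao and Liu \cite{WXL}.

\begin{assumption}\label{asp:function}
	The functions $f_i$ have locally Lipschitz gradients on $\Rnp$. The matrices $M_i$ are symmetric, and $M:=\sum_{i=1}^d M_i$ is positive definite.
\end{assumption}

\paragraph{Canonical Correlation Analysis (CCA)}
The standard example has $f_i(X)=-\frac12\tr(X\zz\Sigma_iX)$. Here $\Sigma_i$ is the joint second-moment matrix of two views of the samples held by agent $i$, and $M_i$ is its block diagonal part.

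\medskip

The constraint dissolving algorithm with double tracking (CDADT) of \cite{WXL} solves \eqref{opt:main} by letting each agent estimate both $\nabla f(X)$ and $MX$. The main result of that paper, \cite[Theorem 4.9]{WXL}, states that the accumulation points are consensual and stationary. It also bounds the smallest squared stationarity, consensus and feasibility errors in $K$ iterations by $\cO(1/K)$. Our purpose is to prove this result more simply.

\subsection{Related Works}

For the ordinary Stiefel manifold, decentralized methods have been built on retractions \cite{CGHS}, on an approximate augmented Lagrangian \cite{WL}, and on retraction-free or landing steps \cite{SCGS,LH1,LH2}. In all of these works every agent knows the constraint. Carnevale, Mimmo and Notarstefano \cite{CMN} give a general convergence theory for algorithms that track aggregate quantities. They assume descent and Lipschitz conditions on a convex invariant set. For \eqref{opt:main}, descent is available on a nonconvex neighborhood of the feasible set, and one has to prove that the iterates stay there.

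The only earlier proof for CDADT that we know is the one in \cite{WXL}, which uses seven lemmas and two propositions. It first proves boundedness, through a case analysis of a recursion for the constraint violation and an induction on seven simultaneous bounds. It then shows that a merit function, which adds three weighted error terms to the penalty function, decreases at each step.

The tools we use have precedents. The penalty function is due to Xiao, Liu and Toh \cite{XLT}, who also use a large penalty to confine descent methods with bounded steps; see \cite{JXL} for the generalized Stiefel manifold. Splitting a direction into orthogonal tangent and normal parts is the principle of landing methods \cite{AP,VAGA}. Small-gain estimates in truncated sequence norms were applied to gradient tracking by Nedi\'c, Olshevsky and Shi \cite{NOS}, and accumulated error bounds for nonconvex problems appear in \cite{XKK}. Our Lemma \ref{le:direction} is a variant of \cite[Lemma 3.1]{WXL}, and we keep from its proof the comparison of a point with its projection.

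\subsection{Contributions}

We replace the two stages of the original proof by one. Pythagoras' theorem shows that the search direction approximates the gradient of the penalty function with a small \emph{relative} error (Lemma \ref{le:direction}). A geometric series bounds the network errors by the step lengths (Lemma \ref{le:network}). Together they give one cumulative descent inequality (Proposition \ref{prop:main}), which yields both the confinement of the iterates and the rates. We never follow the constraint violation from step to step, and we never need the tracking errors to be small. Apart from linear algebra, the only outside fact used is the descent lemma for functions with Lipschitz gradient.

The shorter argument gives somewhat more. Our threshold for the penalty parameter $\beta$ depends only on $f$ and $M$, whereas the one in \cite{WXL} diverges as the spectral gap closes. The stepsize may be of order $\beta^{-1}$ instead of $\beta^{-3}$. Remark \ref{rem:compare} derives the original statement from ours, and Remark \ref{rem:init} explains two conditions on the initialization that are implicit in \cite{WXL}. The supplementary Kurdyka--{\L}ojasiewicz results of \cite{WXL} are not treated here.

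\subsection{Organization}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:algorithm} studies the search direction and recalls the algorithm. Section \ref{sec:convergence} proves the theorem, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, $\norm{\cdot}_2$ for the spectral norm, and $\sym(A)=(A+A\zz)/2$. The smallest eigenvalue of $M$ is $\sigma>0$. We set
\begin{equation*}
	C(X):=X\zz MX-I_p,\qquad
	\cR:=\{X:\norm{C(X)}\le 1/6\},\qquad
	\cT:=\{X:\norm{C(X)}\le 1/2\},
\end{equation*}
and let $\cT_t$ be the set of points within distance $t$ of $\cT$. These sets are compact because $M$ is positive definite. Recall that a locally Lipschitz map is Lipschitz on every compact set. For a real sequence $u=(u_k)_{k\ge0}$, the $\ell^q$ norm of $(u_0,\dots,u_{K-1})$ is denoted by $|u|_{q,K}$.

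\subsection{Network Setting}

The agents communicate through a mixing matrix $W\in\bR^{d\times d}$. Let $J=\mathbf{1}_d\mathbf{1}_d\zz/d$.

\begin{assumption}\label{asp:network}
	The matrix $W$ is nonnegative and doubly stochastic, and $\lambda:=\norm{W-J}_2<1$.
\end{assumption}

This includes the symmetric mixing matrices on connected networks considered in \cite{WXL}. We put $\delta:=1-\lambda$, $\bfW:=W\otimes I_n$ and $\bfJ:=J\otimes I_n$. Then
\begin{equation}\label{eq:W}
	\norm{\bfW}_2=1,\qquad
	(I-\bfJ)\bfW=(\bfW-\bfJ)(I-\bfJ),\qquad
	\bfW-I=(\bfW-I)(I-\bfJ).
\end{equation}

\subsection{Stationarity}

At a feasible point $Z$, the Riemannian gradient for the metric $\ip{\cdot,M\cdot}$ is
\begin{equation*}
	\grad f(Z):=M^{-1}\nabla f(Z)-Z\sym(Z\zz\nabla f(Z)).
\end{equation*}
We call $Z$ a \emph{first-order stationary point} if $\grad f(Z)=0$. For $X\in\cT$, the eigenvalues of $X\zz MX$ are at least $1/2$. Hence the projection $\cP(X):=X(X\zz MX)^{-1/2}$ onto the feasible set is defined and continuous on $\cT$. As in \cite{WXL}, $X$ is \emph{$\epsilon$-stationary} if $\norm{\grad f(\cP(X))}\le\epsilon$ and $\norm{C(X)}\le\epsilon$.

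\subsection{Constraint Dissolving Operator}

For $\beta>0$, the penalty function of \cite{XLT,WXL} is
\begin{equation*}
	h(X):=f(\cA(X))+\frac{\beta}{4}\norm{C(X)}^2,
	\qquad \cA(X):=\frac12X(3I_p-X\zz MX).
\end{equation*}
The chain rule gives $\nabla h(X)=\nabla(f\circ\cA)(X)+\beta MXC(X)$, where
\begin{equation}\label{eq:chain}
	\nabla(f\circ\cA)(X)=\frac12\nabla f(\cA(X))(3I_p-X\zz MX)-MX\sym\bigl(X\zz\nabla f(\cA(X))\bigr).
\end{equation}

\section{The Double Tracking Algorithm}\label{sec:algorithm}

\subsection{Gradient Approximation}

The search direction of \cite{WXL} is obtained from $\nabla h$ by evaluating $\nabla f$ at $X$ instead of $\cA(X)$:
\begin{equation*}
	H(X):=S(X)+\beta MXC(X),\qquad
	S(X):=\frac12\nabla f(X)(3I_p-X\zz MX)-MX\sym(X\zz\nabla f(X)).
\end{equation*}
Fix $\kappa>0$ such that $S$ and $\nabla(f\circ\cA)$ are $\kappa$-Lipschitz on $\cT$ and $|f\circ\cA|\le\kappa$ on $\cT_1$. This constant depends only on $f$ and $M$.

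\begin{lemma}\label{le:direction}
	Let Assumption \ref{asp:function} hold and let $\beta\ge13\kappa/\sigma$. For every $X\in\cT$,
	\begin{gather}
		\norm{H(X)-\nabla h(X)}\le\frac14\norm{\nabla h(X)},\label{eq:relative}\\
		\sigma^2\norm{\grad f(\cP(X))}^2+\frac{\sigma\beta^2}{2}\norm{C(X)}^2\le\frac43\norm{\nabla h(X)}^2.\label{eq:residual}
	\end{gather}
\end{lemma}

\begin{proof}
	Write $C=C(X)$, $Z=\cP(X)$ and $G=\grad f(Z)$, so that $X=Z(I_p+C)^{1/2}$. We compare both $H(X)$ and $\nabla h(X)$ with
	\begin{equation*}
		D:=M(G+\beta XC).
	\end{equation*}
	The matrix $Z\zz MG=Z\zz\nabla f(Z)-\sym(Z\zz\nabla f(Z))$ is skew-symmetric, and $(I_p+C)^{1/2}C$ is symmetric. Hence $\ip{MG,XC}=0$. Since $M^2\succeq\sigma M$ and $X\zz MX\succeq I_p/2$, it follows that
	\begin{equation}\label{eq:pythagoras}
		\norm{D}^2\ge\sigma\ip{G,MG}+\sigma\beta^2\ip{XC,MXC}
		\ge\sigma^2\norm{G}^2+\frac{\sigma\beta^2}{2}\norm{C}^2.
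	\end{equation}
	At the feasible point $Z$ we have $\cA(Z)=Z$, so $S(Z)=\nabla(f\circ\cA)(Z)=MG$ by \eqref{eq:chain}. Therefore $\norm{H(X)-D}$ and $\norm{\nabla h(X)-D}$ are both at most
	\begin{equation*}
		\kappa\norm{X-Z}=\kappa\norm{Z((I_p+C)^{1/2}-I_p)}
		\le\frac{\kappa}{\sqrt\sigma}\norm{C}
		\le\frac{\sqrt2\,\kappa}{\sigma\beta}\norm{D}\le\frac19\norm{D}.
	\end{equation*}
	Here we used $\norm{Z}_2\le\sigma^{-1/2}$, the inequality $|\sqrt{1+t}-1|\le|t|$, and \eqref{eq:pythagoras}. Thus $\norm{D}\le\frac98\norm{\nabla h(X)}$ and $\norm{H(X)-\nabla h(X)}\le\frac29\norm{D}$, which give \eqref{eq:relative}. As $(9/8)^2<4/3$, \eqref{eq:residual} follows from \eqref{eq:pythagoras}.
\end{proof}

\subsection{Algorithm Description}

CDADT updates its two trackers by the same rule, the dynamic average consensus of \cite{ZM}. We therefore treat them as one matrix $Y=[U\ V]\in\bR^{n\times2p}$. Define $F_i(X):=[\nabla f_i(X)\ \ M_iX]$ and
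\begin{equation*}
	\Psi(X,Y):=\frac d2U(3I_p-dX\zz V)-d^2V\sym(X\zz U)+\beta dV(dX\zz V-I_p).
\end{equation*}
Substitution shows that
\begin{equation}\label{eq:HPsi}
	H(X)=\Psi\Bigl(X,\frac1d\sum_{j=1}^dF_j(X)\Bigr).
\end{equation}
Agent $i$ starts from $X_i^{(0)}=\Xinit$ and $Y_i^{(0)}=F_i(\Xinit)$. At iteration $k$ it forms $H_i^{(k)}:=\Psi(X_i^{(k)},Y_i^{(k)})$ and $F_i^{(k)}:=F_i(X_i^{(k)})$. A bold letter denotes the vertical stack of the $d$ local matrices, and a bar denotes their average. In this notation, CDADT with stepsize $\eta>0$ is
\begin{equation}\label{eq:alg}
	\bfX^{(k+1)}=\bfW(\bfX^{(k)}-\eta\bfH^{(k)}),\qquad
	\bfY^{(k+1)}=\bfW(\bfY^{(k)}+\bfF^{(k+1)}-\bfF^{(k)}).
\end{equation}
Since $W$ preserves averages,
\begin{equation}\label{eq:average}
	\bar X^{(k+1)}=\barXk-\eta\bar H^{(k)},\qquad \bar Y^{(k)}=\bar F^{(k)}.
\end{equation}

\section{Convergence Analysis}\label{sec:convergence}

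Assumptions \ref{asp:function} and \ref{asp:network} are in force throughout this section. We first fix the remaining constants. Let
\begin{equation*}
	r:=1+\max_{X\in\cR}\Bigl(\sum_{i=1}^d\norm{F_i(X)}^2\Bigr)^{1/2}.
\end{equation*}
Choose a closed ball $\cB\supseteq\cT_{r+1}$, and a closed ball $\cB'$ containing all points within distance $r$ of $\bigcup_iF_i(\cB)$. The maps $\nabla h$ and $\Psi$ are affine in $\beta$ with locally Lipschitz coefficients. So there is $L\ge1$ such that, for all $\beta\ge1$,
\begin{itemize}
	\item on $\cB$, each $F_i$ is $L$-Lipschitz and $\nabla h$ is $\beta L$-Lipschitz;
	\item on $\cB\times\cB'$, the map $\Psi$ is $\beta L$-Lipschitz and $\norm{\Psi}\le\beta L$.
\end{itemize}
None of $\kappa,r,L$ depends on $\beta$, $\eta$, $W$ or $\Xinit$. Our conditions on the input are
\begin{equation}\label{eq:parameters}
	\Xinit\in\cR,\qquad
	\beta\ge\max\Bigl\{1,\ \frac{2}{\sqrt\sigma},\ \frac{13\kappa}{\sigma},\ 100\kappa\Bigr\},\qquad
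	0<\eta\le\frac{\delta^2}{128\,d\,r^2L^4\beta}.
\end{equation}

\subsection{Consensus and Tracking Errors}

Denote the consensus error, the tracking error, their sum and the step length by
\begin{equation*}
	x_k:=\norm{(I-\bfJ)\bfX^{(k)}},\qquad
	y_k:=\norm{(I-\bfJ)\bfY^{(k)}},\qquad
	e_k:=x_k+y_k,\qquad
	s_k:=\eta\norm{\bfH^{(k)}}.
\end{equation*}
The initialization gives $x_0=0$, and $e_0=y_0\le r-1$ when $\Xinit\in\cR$.

\begin{lemma}\label{le:network}
	Let $K\ge1$, and suppose that $X_i^{(k)}\in\cB$ for all $i$ and all $k\le K$. Then, for $q\in\{2,\infty\}$,
	\begin{equation*}
		|x|_{q,K+1}\le\delta^{-1}|s|_{q,K},\qquad
		|e|_{q,K+1}\le\delta^{-1/q}e_0+4L\delta^{-2}|s|_{q,K}.
	\end{equation*}
\end{lemma}

\begin{proof}
	For $k<K$, \eqref{eq:W} and \eqref{eq:alg} give $\norm{\bfX^{(k+1)}-\bfX^{(k)}}\le2x_k+s_k$, and then
	\begin{equation*}
		x_{k+1}\le\lambda x_k+s_k,\qquad y_{k+1}\le\lambda y_k+L(2x_k+s_k).
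	\end{equation*}
	If nonnegative sequences satisfy $u_{k+1}\le\lambda u_k+v_k$ for $k<K$, then $u_k\le\lambda^ku_0+\sum_{j<k}\lambda^jv_{k-1-j}$ for $k\le K$. The triangle inequality in $\ell^q$ yields $|u|_{q,K+1}\le\delta^{-1/q}u_0+\delta^{-1}|v|_{q,K}$. Applied to $x$, this is the first claim. Applied next to $y$, it gives $|y|_{q,K+1}\le\delta^{-1/q}e_0+3L\delta^{-2}|s|_{q,K}$. Adding the two bounds proves the second claim.
\end{proof}

\subsection{Boundedness and Cumulative Descent}

We regard the average iterate as an inexact gradient method for $h$. Put
\begin{equation*}
	\gamma_k:=\norm{\nabla h(\barXk)},\qquad
	\xi_k:=\max_i\norm{H_i^{(k)}-\nabla h(\barXk)},\qquad
	b:=\frac{2\beta L^2e_0}{\sqrt\delta}.
\end{equation*}
The number $b$ accounts for the initial tracking error. By the definitions and \eqref{eq:parameters},
\begin{equation}\label{eq:sb}
	s_k\le\eta\sqrt d\,(\gamma_k+\xi_k),\qquad \eta b^2\le\beta/32.
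\end{equation}

\begin{proposition}\label{prop:main}
	Under \eqref{eq:parameters}, for every $K\ge0$ we have $\bar X^{(K)}\in\cT$, $e_K\le r$, and
	\begin{gather}
		|\xi|_{2,K}^2\le\frac13|\gamma|_{2,K}^2+2b^2,\label{eq:gain}\\
		h(\bar X^{(K)})+\frac\eta3|\gamma|_{2,K}^2\le h(\Xinit)+\eta b^2.\label{eq:descent}
	\end{gather}
\end{proposition}

\begin{proof}
	The claims hold for $K=0$, where the sums are empty. Let $K\ge1$, and assume that $\barXk\in\cT$ and $e_k\le r$ for all $k<K$.

	\emph{Step 1: the network error.}
	For $k<K$, the matrix $X_i^{(k)}$ is within distance $r$ of $\barXk$, and $Y_i^{(k)}$ is within distance $r$ of $\bar Y^{(k)}=\bar F^{(k)}$. As $\cB'$ is convex, $(X_i^{(k)},Y_i^{(k)})\in\cT_r\times\cB'$. Hence
	\begin{equation*}
		s_k\le\eta\sqrt d\,\beta L\le\delta^2/(4L)\le1.
	\end{equation*}
	It follows that $\bar X^{(K)}\in\cT_1$. Also $X_i^{(K)}\in\cB$, because it is a convex combination of the points $X_j^{(K-1)}-\eta H_j^{(K-1)}\in\cT_{r+1}$. So Lemma \ref{le:network} applies, and with $q=\infty$ it gives $e_K\le e_0+1\le r$.

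	\emph{Step 2: the direction error.}
	For $k<K$, \eqref{eq:HPsi} and \eqref{eq:average} give
	\begin{equation*}
		\norm{H_i^{(k)}-H(\barXk)}
		\le\beta L\Bigl(x_k+y_k+\frac1d\sum_{j=1}^d\norm{F_j(X_j^{(k)})-F_j(\barXk)}\Bigr)
		\le2\beta L^2e_k.
	\end{equation*}
	Thus $\xi_k\le\gamma_k/4+2\beta L^2e_k$ by \eqref{eq:relative}. Take the norm $|\cdot|=|\cdot|_{2,K}$, and apply Lemma \ref{le:network} with $q=2$ and then \eqref{eq:sb}. Since $8\beta L^3\eta\sqrt d/\delta^2\le1/16$, we obtain
	\begin{equation*}
		|\xi|\le\frac14|\gamma|+b+\frac1{16}\bigl(|\gamma|+|\xi|\bigr),
		\qquad\text{that is,}\qquad
		|\xi|\le\frac13|\gamma|+\frac{16}{15}b.
	\end{equation*}
	The inequality $(u+v)^2\le3u^2+\frac32v^2$ now gives \eqref{eq:gain}.

	\emph{Step 3: descent and confinement.}
	The gradient $\nabla h$ is $\beta L$-Lipschitz on the convex set $\cB$, and $\eta\beta L\le1$. By the descent lemma and \eqref{eq:average}, for $k<K$,
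	\begin{equation*}
		h(\bar X^{(k+1)})-h(\barXk)
		\le-\eta\ip{\nabla h(\barXk),\bar H^{(k)}}+\frac\eta2\norm{\bar H^{(k)}}^2
		\le\frac\eta2(\xi_k^2-\gamma_k^2),
	\end{equation*}
	where we completed the square and used $\norm{\bar H^{(k)}-\nabla h(\barXk)}\le\xi_k$. Summing over $k<K$ and inserting \eqref{eq:gain} proves \eqref{eq:descent}. Finally, $|f\circ\cA|\le\kappa$ at both $\Xinit$ and $\bar X^{(K)}$, and $\norm{C(\Xinit)}\le1/6$. So \eqref{eq:descent}, \eqref{eq:sb} and $\beta\ge100\kappa$ imply
	\begin{equation*}
		\frac\beta4\norm{C(\bar X^{(K)})}^2\le2\kappa+\frac{\beta}{144}+\frac{\beta}{32}<\frac\beta{16}.
	\end{equation*}
	Hence $\bar X^{(K)}\in\cT$, which closes the induction.
\end{proof}

\subsection{Global Convergence}

Let $\underline h$ be any lower bound of the sequence $\{h(\barXk)\}$. By Proposition \ref{prop:main}, one may take $\underline h=\min_{\cT}h$. Define
\begin{equation*}
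	\Delta:=h(\Xinit)+\eta b^2-\underline h.
\end{equation*}

\begin{theorem}\label{thm:global}
	Let Assumptions \ref{asp:function} and \ref{asp:network} and the conditions \eqref{eq:parameters} hold. Then the sequence $\{\bfX^{(k)}\}$ generated by \eqref{eq:alg} is bounded, and so has an accumulation point. Each accumulation point equals $(\mathbf 1_d\otimes I_n)X^*$ for a first-order stationary point $X^*$ of \eqref{opt:main}. For every $K\ge1$,
	\begin{align}
		\min_{0\le k<K}\norm{\grad f(\cP(\barXk))}^2&\le\frac{4\Delta}{\eta\sigma^2K},\label{eq:rate-grad}\\
		\min_{0\le k<K}\norm{(I-\bfJ)\bfX^{(k)}}^2&\le\frac{4\Delta}{(1-\lambda^2)K},\label{eq:rate-cons}\\
		\min_{0\le k<K}\norm{(\barXk)\zz M\barXk-I_p}^2&\le\frac{4\Delta}{\eta\beta\sigma^{1/2}K}.\label{eq:rate-feas}
	\end{align}
	The same bounds hold with each minimum replaced by the average over $0\le k<K$.
\end{theorem}

\begin{proof}
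	By \eqref{eq:descent}, $|\gamma|_{2,K}^2\le3\Delta/\eta$. Summing \eqref{eq:residual} and using $\sigma\beta^2/2\ge\beta\sigma^{1/2}$, we get
	\begin{equation}\label{eq:sum}
		\sum_{k<K}\Bigl(\sigma^2\norm{\grad f(\cP(\barXk))}^2+\beta\sigma^{1/2}\norm{C(\barXk)}^2\Bigr)\le\frac{4\Delta}{\eta}.
	\end{equation}
	Since $\eta b^2\le\Delta$, \eqref{eq:gain} gives $|\xi|_{2,K}^2\le3\Delta/\eta$ as well. All $X_i^{(k)}$ lie in $\cT_r\subseteq\cB$ by Proposition \ref{prop:main}. Hence $\{\bfX^{(k)}\}$ is bounded, and Lemma \ref{le:network} with \eqref{eq:sb} yields
	\begin{equation}\label{eq:sum-x}
		\sum_{k<K}x_k^2\le\frac{d\eta^2}{\delta^2}\bigl(|\gamma|_{2,K}+|\xi|_{2,K}\bigr)^2\le\frac{12d\eta}{\delta^2}\Delta\le\Delta.
	\end{equation}
	Dividing \eqref{eq:sum} and \eqref{eq:sum-x} by $K$ proves the three rates.

	The right-hand sides of \eqref{eq:sum} and \eqref{eq:sum-x} do not depend on $K$, so the summands tend to zero. By continuity, every accumulation point has the form $(\mathbf 1_d\otimes I_n)X^*$ with $C(X^*)=0$ and $\grad f(X^*)=\grad f(\cP(X^*))=0$.
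\end{proof}

By \eqref{eq:sum} and \eqref{eq:sum-x}, there is an index $k=\cO(\epsilon^{-2})$ at which $\barXk$ is $\epsilon$-stationary and the consensus error is at most $\epsilon$. The number of communication rounds has the same order. Lemma \ref{le:network} shows that the tracking errors are also square summable.

\begin{remark}[The original statement]\label{rem:compare}
	The bounds of \cite[Theorem 4.9]{WXL} are \eqref{eq:rate-grad}--\eqref{eq:rate-feas} with $\hbar^{(0)}-\underline h$ in place of $\Delta$. Here $\hbar^{(0)}=h(\Xinit)+\rho e_0^2$ is the initial value of the merit function of that paper, and $\rho>0$ is independent of $\beta$ and $\eta$. Thus $\Delta\le\hbar^{(0)}-\underline h$ whenever
	\begin{equation}\label{eq:rho}
		\eta\le\frac{\rho\,\delta}{4L^4\beta^2}.
	\end{equation}
	The hypotheses of \cite[Theorem 4.9]{WXL}, which are those of Propositions 4.6 and 4.8 there, imply
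	\begin{equation*}
		\beta\ge\sigma^{-3/2}L_s^2\qquad\text{and}\qquad\eta\le c\,\beta^{-3}.
	\end{equation*}
	The number $L_s$ is a Lipschitz constant whose existence is asserted but whose value is left free, and $c$ is independent of $\beta$ and $L_s$. For all large $\beta$, the quantity $c\beta^{-3}$ is below the stepsize bounds in \eqref{eq:parameters} and \eqref{eq:rho}. So, once $L_s$ is fixed large enough, every pair $(\beta,\eta)$ admitted in \cite{WXL} satisfies both conditions. Theorem \ref{thm:global} then gives all the conclusions of \cite[Theorem 4.9]{WXL}, with the same right-hand sides, for every $\Xinit\in\cR$.
\end{remark}

\begin{remark}[Initialization]\label{rem:init}
	The base case of the induction in \cite[Proposition 4.6]{WXL} needs two unstated conditions: $\Xinit\in\cR$, and small initial tracking errors. We keep the first. We remove the second by letting the stepsize depend on the size of the local data, through $r$. Some restriction on $\Xinit$ and some such dependence are both necessary, as the following example shows.

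	Take $n=p=1$, $d=2$, $W=J$, $M_1=1$, $M_2=0$, and
	\begin{equation*}
		f_1(X)=X^2/2+aX,\qquad f_2(X)=X^2/2-aX.
	\end{equation*}
	If $a=0$ and $\Xinit=0$, the iterates never leave the infeasible point $0$. Now start from the feasible point $\Xinit=1$. Then $H_1^{(0)}=2\beta-3(1+a)$ and $H_2^{(0)}=3(1-a)$, so both agents move to $1-\eta(\beta-3a)$. Given any $\beta$ and $\eta$, choose $a=(\beta-1/\eta)/3$. Then $\bfX^{(1)}=0$ and $\bfY^{(1)}=\bfW\bfF^{(1)}=0$, and the iterates again remain at $0$. The same failure occurs with $\lambda=1/2$: use two copies of each agent with halved data, and the mixing matrix $\frac14\left[\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right]\otimes W$.

	In this example $f$, $M_i$, $W$ and the Lipschitz constants of $\nabla f_i$ do not depend on $a$. Hence no rule based on these data alone can select valid parameters. In particular, the theorem of \cite{WXL} would be false if its free constants were fixed without regard to the local gradients, so an enlargement like the one in Remark \ref{rem:compare} cannot be avoided.
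\end{remark}

\section{Conclusion}\label{sec:conclusion}

The global convergence and the $\cO(\epsilon^{-2})$ complexity of CDADT follow from the single inequality \eqref{eq:descent}. Its gradient term gives the rates, and its penalty term keeps the average iterate in the region where the search direction is accurate. The analysis of the network uses only that the direction is a locally Lipschitz function of the iterate and of an average of local quantities. Extending the argument to other distributed constraints therefore mainly requires an analogue of Lemma \ref{le:direction}.

\end{document}
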